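# Input-Blind Learning of Subtasks: A Single Neuron Needs Quadratically Many Presentations of Random Patterns

Claude

*Autonomous unpublished manuscript*

Weight perturbation (WP) modifies synapses without reading the activity they carry. Züge, Klos, and Memmesheimer found that splitting a task into $P$ subtasks makes WP about $P$ times slower than node perturbation (NP). One might expect memory, designed perturbations, or surplus weights to remove this factor. Here we prove that, for a single neuron, they cannot. The neuron is trained on $D$ Gaussian patterns with targets $\pm1$. The results also cover randomly oriented orthogonal patterns if there are sufficiently many inputs. Every learner that does not read the inputs needs of order $D^2$ presentations to remove a fixed fraction of the error, even if it chooses the patterns and observes its output exactly. With random batches and large $D$, no such learner halves the error more than 8.4 times faster than WP. The initial rate of improvement per presentation can be raised by a factor of exactly two. Behind the quadratic cost is a square-root law: $n\ge D$ presentations can displace only $O(\sqrt n)$ of the normalized summed inputs substantially from independent Gaussians. An example shows that the gap to NP can close in networks with very many outputs.

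## I. INTRODUCTION

A synaptic learning rule is limited by the signals it can access. In weight perturbation (WP), a synapse combines its own random change with a global error signal [2]. In node perturbation (NP), the update also contains the presynaptic activity [3]. Exact learning curves for both rules are known in linear networks [1,4].

Züge, Klos, and Memmesheimer [1] showed that WP matches or beats NP on low-dimensional tasks if every trial contains the whole task. They also identified the main exception. If a trial contains only one of $P$ subtasks, WP is about $P$ times slower than NP, because its updates disturb the weights that serve the other subtasks. Larger batches therefore accelerate WP but hardly affect NP. The two rules that Ref. [1] proposes as remedies, WP0 and hybrid perturbation, both read the inputs.

This raises the question whether reading the inputs is necessary. WP keeps no record of earlier trials and uses neither the identity of the subtask nor the structure of the error. A better learner could use all three. Moreover, a low-dimensional task leaves most weight directions free, so the learner might route different subtasks through different directions.

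Existing lower bounds do not exclude such strategies. They concern particular update rules [5], freshly sampled noise [6], weights in a bounded set [7], exact solutions [8], or full batches [9]. We obtain a bound that needs none of these assumptions.

We first define the task and the class of input-blind learners. We then bound the error for balanced training and, through a square-root law, for arbitrary schedules. Next, we compare the bounds with WP and NP and give rules that approach them. Finally, we show why the number of outputs must be restricted. The appendixes contain the proofs of the lower bounds.

## II. RESULTS

### A. Task and learners

A neuron with weights $w\in\mathbb R^N$ has to map patterns $r_1,\dots,r_D\in\mathbb R^N$ to fixed targets $y_p\in\{-1,1\}$. With $R$ the matrix whose rows are the patterns, its error is

$$E(w)=\tfrac12|Rw-y|^2,\qquad E_0=E(0)=D/2. \tag{1}$$

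We consider two input ensembles. For *Gaussian inputs*, the entries of $R$ are independent standard normal variables. For *orthogonal inputs*, $R/\sqrt N$ consists of $D$ rows of a uniformly random orthogonal matrix. The second ensemble gives the task of Ref. [1], Sec. II G, with one output, $N^{\rm task}_{\rm eff}=D$, and relevant teacher weights of equal magnitude. The random orientation does not affect WP or NP, which are rotation invariant.

An **input-blind learner** makes $n$ *presentations*. In presentation $k$, it selects a pattern index $p_k$ and weights $w_k$, and receives the exact summed input $r_{p_k}\cdot w_k$. It finally returns weights $w$. All choices may be arbitrary measurable functions of the targets, the earlier answers, and a random seed independent of $R$. Angular brackets average over the inputs and the seed.

This feedback determines the error of any batch, so the class contains every rule that perturbs weights and observes only batch errors. Externally drawn batches can be included in the seed. A WP trial with batch size $B=N^{\rm trial}_{\rm eff}$ consists of a perturbed and an unperturbed run and counts as $2B$ presentations. We measure training time by

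$$\tau=n/D^2 .$$

### B. Error bound for balanced training

Our first result applies when no pattern is shown much more often than the average. By the Chernoff bound, this includes the uniformly random batches of Ref. [1], for every $B$.

**Theorem 1.** *Fix $0<\tau\le1/6$ and let $D\to\infty$, with Gaussian inputs and arbitrary $N=N(D)$. Suppose that, with probability tending to one, an input-blind learner presents no pattern more than $(\tau+o(1))D$ times. Then, with probability tending to one,*

$$\frac{E(w)}{E_0}>1-\frac{\tau}{(1-\sqrt\tau)^2}. \tag{2}$$

At $\tau=1/6$, the right-hand side exceeds $0.52$. Halving the error thus takes more than $D/6$ passes through the data, however many weights the neuron has.

To see what has to be proved, write $\hat w=w/|w|$, taking any fixed unit vector if $w=0$. Let $z=R\hat w$ be the vector of normalized summed inputs. Optimizing the length of $w$ gives

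$$\frac{E(w)}{E_0}\ge1-\frac{(y\cdot z)^2}{D\,|z|^2}, \tag{3}$$

where the fraction is read as zero if $z=0$. The learner can therefore succeed in two ways. It can make the numerator large by finding the gradient, which a short martingale argument shows to be slow. Alternatively, it can make the denominator small, by finding a direction that most patterns barely excite and using very large weights along it. Gaussian elimination can produce such directions. The main work is to exclude this second route uniformly in $N$.

### C. Arbitrary schedules and the square-root law

A learner might concentrate on a few patterns or revisit them depending on what it has seen. The following result covers all such schedules.

**Theorem 2.** *For Gaussian inputs, all $D,N,n$, and every input-blind learner, $z$ can be coupled to a standard normal vector $\Gamma\in\mathbb R^D$ such that*

$$\Big\langle\sum_{p=1}^D\min\{1,(z_p-\Gamma_p)^2\}\Big\rangle\le64\sqrt{n+D}. \tag{4}$$

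Untrained weights produce exactly a standard normal vector. Equation (4) thus limits how far training can move the responses from those of an untrained neuron.

The order $\sqrt n$ is optimal for $D\le n\le D^2$ and $N>D$. With $s(s+1)$ presentations, a learner can read the first $s+1$ coordinates of $s$ patterns and choose $\hat w$ orthogonal to these patterns. The left-hand side of Eq. (4) is then at least $s\langle\min\{1,\Gamma_1^2\}\rangle>s/2$ for every coupling.

**Theorem 3.** *There is a universal constant $C$ such that, in the setting of Theorem 2 and with $\tau'=(n+D)/D^2$,*

$$\frac{\langle E(w)\rangle}{E_0}\ge1-\tau'-C\,\tau'^{\,5/4}. \tag{5}$$

*Furthermore, the expected fraction of patterns with $y_p\,r_p\cdot w>0$ is at most $\frac12+5\,\tau'^{\,1/6}$.*

After $o(D^2)$ presentations, a linear neuron has therefore removed a vanishing fraction of its error, and a perceptron still classifies at chance level.

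### D. Consequences for subtasks and batches

The three theorems carry over to orthogonal inputs, with corrections that vanish as $N\to\infty$ at fixed $D$ and $n$, uniformly over learners (Appendix A 3). In this subsection, we take $N$ sufficiently large for each $D$. The rates of WP and NP do not depend on $N$.

For one output, infinitesimal perturbations, and $P=D/B$ subtasks, Eqs. (15) and (16) of Ref. [1] give the optimal convergence factors per trial,

$$a_{\rm NP}=1-\frac1{P(B+2)},\qquad a_{\rm WP}=1-\frac1{P(D+2)}. \tag{6}$$

To leading order in $D$, halving the expected error with random batches thus requires the following numbers of trials.

| Learner | Trials |
|---|---|
| NP [1] | $(\ln2)(1+2/B)\,D$ |
| WP [1] | $(\ln 2)\,PD$ |
| Any input-blind learner (Theorem 1) | at least $PD/12$ |

The possible gain over WP is at most $12\ln2<8.4$, for every batch size. If the learner selects its own batches, Theorem 3 still requires $\Omega(PD)$ trials for any fixed fractional error reduction. The slowdown by the number of subtasks, and the proportional benefit of batching, are thus properties of the best input-blind learner as well as of WP.

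### E. Rules that approach the bound

Equation (6) gives WP the limiting learning curve $\langle E\rangle/E_0=e^{-\tau/2}$, with initial slope $-1/2$. Equations (2) and (5) permit at best the slope $-1$. This slope is attained by omitting the unperturbed runs and accumulating the updates, as in one generation of an evolution strategy [10].

Consider orthogonal inputs. At $w=0$, the error of every batch is known to be $B/2$. One run on a random batch $\mathcal B_k$, with an infinitesimal perturbation along a standard normal vector $\xi_k$, therefore yields

$$s_k=\sum_{p\in\mathcal B_k}y_p\,r_p\cdot\xi_k .$$

After $n/B$ runs, set $w=\eta\sum_ks_k\xi_k$. The vectors $R\xi_k/\sqrt N$ are independent and standard normal. Hence the terms $s_kR\xi_k/N$ are independent, with mean $(B/D)y$ and mean squared norm $B(D+2)$. Minimizing over $\eta$ gives

$$\frac{\langle E\rangle}{E_0}=1-\frac{n}{D(D+2)+n-B}\;\longrightarrow\;\frac1{1+\tau}. \tag{7}$$

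This rule uses only scalar errors and does not need to know which batch was shown. In the limit $D\to\infty$, the optimal initial rate is therefore exactly twice that of WP.

A learner that uses the individual outputs can also read the first $m\le D$ coordinates of all patterns and solve the resulting least-squares problem. This projects $y$ onto a uniformly random $m$-dimensional subspace and gives $\langle E\rangle/E_0=1-m/D=1-\tau$. For $\tau\le1/6$, the optimal balanced learning curve consequently lies between $1-\tau/(1-\sqrt\tau)^2$ and $1-\tau$.

### F. Many outputs

If $M$ neurons share the inputs, one presentation supplies at most $M$ scalar products with a pattern. Our theorems then hold for each output after multiplying the presentation counts by $M$. In particular, $\Omega(PD)$ trials remain necessary for every fixed $M$.

Some restriction on $M$ is needed. Take $B=1$, unknown targets $y_{ip}=\pm1$, and a learner that selects the pattern but sees only the scalar error summed over the outputs. Setting the single weight $w_{ij}$ to $-\sigma$ and to $+\sigma$, with all others zero, gives the error difference $2\sigma y_{ip}r_{pj}$.

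For each pattern, the learner makes this measurement for $i=1$, $j\le D$ and for $i\ge2$, $j=1$. It obtains $y_{1p}r_{pj}$ and, by taking ratios, $y_{1p}y_{ip}$. The systems

$$\sum_{j\le D}(y_{1p}r_{pj})\,w_{ij}=y_{1p}y_{ip},\qquad p=1,\dots,D,$$

are almost surely nonsingular, and their solutions have zero error. This takes $D(D+M-1)$ trials. To halve the error, WP needs of order $MD^2$ trials and NP of order $MD$ [1]. For $M\ge D$, an input-blind learner can thus match NP up to a constant factor.

### G. Comparison with Refs. [7–9]

In linear algebra, our feedback model goes back to Rabin [8], who showed that solving $D$ equations exactly takes about $D^2/2$ scalar products with the rows. Theorem 3 shows that the quadratic order persists for randomized algorithms that seek only a fixed fractional reduction of the residual. This holds with arbitrarily many unknowns and even for perfectly conditioned systems.

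Dereziński, Epperly, and Meyer [9] proved that halving the residual norm of an orthogonal $D\times D$ system requires $\lceil D/2\rceil$ matrix-vector products if the transpose is unavailable. In our terms, this is full-batch learning with $N=D$. For smaller batches, their bound yields only of order $D$ runs, which is what NP needs. Our bound counts individual rows and thereby captures the additional factor $P$.

Zhang *et al.* [7] obtained nearly quadratic lower bounds for minimizing a maximum of random linear functions from exact values. Their estimate of the posterior mean plays the role of our bound on the numerator in Eq. (3). Their problem is confined to the unit ball, so the route through large weights does not arise there.

## III. DISCUSSION

For a single neuron, the slow learning of subtasks by WP is caused by a lack of information. Without access to the inputs, optimal use of all past trials gains only a constant factor at any fixed error level. The same holds if the scalar reward is replaced by a signed error for every pattern.

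It also does not matter where the exploratory noise is injected. An input-blind learner knows the summed inputs and can compute the effect of any node perturbation by itself. The advantage of NP on subtasks therefore comes from the presynaptic factor in its eligibility trace. Hybrid perturbation [1] is consistent with this: it perturbs the weights, reads the inputs, and reaches the rate of NP.

Our results concern random patterns, a fixed number of outputs, and fixed fractional error reductions. They do not show that WP is optimal at very high accuracy, since $D^2$ presentations with observed outputs suffice for an exact solution. The exact optimal learning curve remains open, as do the optimal dependence on $M$ under scalar feedback and the case of hidden layers.

## IV. MATERIALS AND METHODS

### A. Change of measure

For a fixed vector $x$, the part of $r_p\cdot x$ that has been revealed evolves as a Gaussian martingale. The output $\hat w$, however, is chosen after all answers are known. We therefore compare a vector $x$ drawn independently of the experiment with one drawn around $\hat w$, both with covariance $I/\rho$. The relative entropy is $\rho/2$, whatever the value of $N$. The added noise affects each pattern only along the directions in which that pattern was probed.

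Gaussian smoothing of this kind was used for empirical covariances by Audibert and Catoni [11] and by Oliveira [12]. Averaging martingales over a parameter is the method of mixtures [13]. The conditioning step in Appendix A is standard in query lower bounds; see, e.g., Refs. [9,14].

### B. Cited results

Besides elementary tail bounds, we use three known facts.

(i) For probability laws $\mathcal L_1,\mathcal L_0$, the Donsker–Varadhan inequality states that $\langle F\rangle_1\le{\rm KL}(\mathcal L_1\|\mathcal L_0)+\ln\langle e^F\rangle_0$. Applying the same measurable map to both laws cannot increase the relative entropy KL.

(ii) A random vector $G$ whose law has relative entropy $K$ with respect to the standard normal law can be coupled to a standard normal vector $\Gamma$ with $\langle|G-\Gamma|^2\rangle\le2K$ [15].

(iii) A block of fixed size of a uniformly random orthogonal $N\times N$ matrix, multiplied by $\sqrt N$, converges in total variation to a matrix of independent standard normal variables as $N\to\infty$ [16].

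## APPENDIX A: REDUCTION TO INDEPENDENT ANSWERS

### 1. Normal form

Let the inputs be Gaussian. After the learner has fixed $w$, we present every pattern once more, with weights $\hat w$. Appendix B adds further presentations. We denote the total number by $n'$ and the number for pattern $p$ by $n_p$. By appending independent Gaussian coordinates that the learner ignores, we may assume $N>n'$.

Let $e_k$ be the normalized component of $w_k$ orthogonal to all earlier $e_j$ with $p_j=p_k$. If this component vanishes, choose any unit vector orthogonal to those $e_j$ by a fixed rule. Put $g_k=r_{p_k}\cdot e_k$. The seed and the $g_k$ form the *record*. The record determines all answers, and $p_k,e_k$ are determined by the record before step $k$.

At any stage, define

$$a_p=\sum_{k:\,p_k=p}g_ke_k,\qquad \Pi_p=\sum_{k:\,p_k=p}e_ke_k^T .$$

Given the record so far, the $r_p$ are independent Gaussian vectors with means $a_p$ and covariances $I-\Pi_p$. This follows by induction, because each step reveals one coordinate of one vector in a direction orthogonal to the range of its $\Pi_p$. In particular, each $g_k$ is standard normal given the past.

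From now on, $a_p$ and $\Pi_p$ denote the final values. They satisfy

$$\Pi_p\hat w=\hat w,\qquad z_p=a_p\cdot\hat w,\qquad \sum_p|a_p|^2=\sum_kg_k^2\sim\chi^2_{n'} . \tag{A1}$$

For $x\in\mathbb R^N$, we write $\gamma_k=e_k\cdot x$ and

$$u_p=a_p\cdot x=\sum_{k:\,p_k=p}\gamma_kg_k,\qquad q_p=|\Pi_px|^2=\sum_{k:\,p_k=p}\gamma_k^2 . \tag{A2}$$

For fixed $x$, the coefficient $\gamma_k$ is known before $g_k$ is drawn.

### 2. Overlap with the targets

The vector $\sum_py_pa_p=\sum_ky_{p_k}g_ke_k$ is a sum of $n'$ martingale increments, each with mean squared norm one. Hence

$$\langle(y\cdot z)^2\rangle\le\Big\langle\Big|\sum_py_pa_p\Big|^2\Big\rangle=n'. \tag{A3}$$

### 3. Orthogonal inputs

Fix $D$ and $n$, and let $N>n+D$. Orthonormalize $w_1,\dots,w_n,\hat w$ jointly into $f_1,\dots,f_{n+1}$, adding a new direction whenever none arises. Each $f_k$ is determined by the seed and by $Rf_1,\dots,Rf_{k-1}$.

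Both ensembles are invariant under rotations of input space. The conditional law of $Rf_k$, given the previous products, therefore does not depend on which orthonormal directions were chosen. Thus $(Rf_1,\dots,Rf_{n+1})$ is independent of the seed and distributed as the first $n+1$ columns of $R$.

The schedule and $z$ are the same functions of this block and the seed in both ensembles. By fact (iii), their joint laws in the two ensembles approach each other in total variation, uniformly over learners. The lower bounds below concern only bounded functions of $z$, such as the right-hand side of Eq. (3), and a coupling with bounded cost. They therefore transfer as stated in Sec. II D.

## APPENDIX B: PROOF OF THEOREM 1

Stopping the learner when it would exceed its budget changes the outcome with vanishing probability. After adding presentations, we may thus assume $n_p=m$ for all $p$, where $m$ is deterministic and $m/D\to\tau$. Define

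$$c=\frac{y\cdot z}{D},\qquad v=\frac1D\sum_p(y_pz_p-c)^2 .$$

For $z\neq0$, Eq. (3) becomes $E/E_0\ge v/(v+c^2)$.

We call $(c_0,v_0)$ a *limit point* if, for every $\delta>0$,

$$\limsup_{D\to\infty}\ \Pr\big(|c-c_0|<\delta,\ |v-v_0|<\delta\big)>0 .$$

### 1. Constraints on limit points

**Lemma 1.** *Let $\psi(t)=-t-\ln(1-t)$. Every limit point satisfies $c_0^2\le\tau$. If $v_0<1$, it also satisfies*

$$\frac{c_0^2}{2}+\psi\Big(\frac{1-v_0}{2}\Big)\le\tau. \tag{B1}$$

*Proof.* Fix $\nu>0$ and $s\in(0,1)$, and set

$$\rho=\frac m\nu,\qquad H=\frac{1+\nu}{1-s},\qquad b=\frac{c_0}{1-s}.$$

For $q<H$, let

$$h(u,q)=\Big(1-\frac qH\Big)^{-1/2}\exp\Big[\frac{b^2}{2H}-\frac{(u-b)^2}{2(H-q)}\Big],$$

and put $h=0$ otherwise. Then $h(0,0)=1$. Up to a constant factor, $h$ is the centered Gaussian density of variance $H-q$, evaluated at $u-b$. The convolution formula for Gaussian densities therefore gives, for standard normal $g$ and real $\gamma$,

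$$\langle h(u+\gamma g,\,q+\gamma^2)\rangle\le h(u,q),$$

with equality if $q+\gamma^2<H$.

Each presentation changes the pair $(u_p,q_p)$ of only one pattern. Applying the inequality step by step shows that

$$L=\prod_ph(y_pu_p,q_p)$$

has mean at most one for every fixed $x$. The same holds under the law $\mathcal L_0$ in which $x\sim\mathcal N(0,I/\rho)$ is independent of the record.

Under $\mathcal L_1$, let the record keep its distribution and let $x=\hat w+\zeta/\sqrt\rho$, with an independent standard normal vector $\zeta$. The density of $\mathcal L_0$ with respect to $\mathcal L_1$ is $\exp(-\rho/2-\sqrt\rho\,\hat w\cdot\zeta)$. Hence

$$\big\langle L\,e^{-\rho/2-\sqrt\rho\,\hat w\cdot\zeta}\big\rangle_1\le1 .$$

Here $\hat w\cdot\zeta$ is standard normal. By Markov's inequality, with $\mathcal L_1$-probability tending to one,

$$\frac2D\ln L\le\frac\tau\nu+o(1). \tag{B2}$$

We next bound $L$ from below. By Eq. (A1),

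$$q_p=1+\frac{2\,\hat w\cdot\zeta}{\sqrt\rho}+\frac{|\Pi_p\zeta|^2}{\rho}.$$

Given the record, each $|\Pi_p\zeta|^2$ has the law $\chi^2_m$. Chi-square tail bounds and a union bound over $p$ imply that, in probability,

$$\max_p|q_p-(1+\nu)|\to0,\qquad \frac1{\rho D}\sum_p|a_p|^2\to\nu. \tag{B3}$$

Given the record, the nonnegative variable $S=D^{-1}\sum_p(y_pu_p-b)^2$ has mean

$$(c-b)^2+v+\frac1{\rho D}\sum_p|a_p|^2 .$$

By Markov's inequality, $S$ is at most $1+\delta$ times this mean with conditional probability at least $\delta/(1+\delta)$. Since $(c_0,v_0)$ is a limit point, the event

$$S\le(c_0-b)^2+v_0+\nu+O(\delta)$$

therefore has probability bounded away from zero along a subsequence of $D$. For large $D$ in this subsequence, it intersects the events on which Eqs. (B2) and (B3) hold.

Insert these estimates into the definition of $L$ and use $H-(1+\nu)=sH$. Letting $D\to\infty$ and then $\delta\to0$ gives

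$$-\ln s+\frac{b^2}{H}-\frac{(c_0-b)^2+v_0+\nu}{sH}\le\frac\tau\nu .$$

Since $c_0-b=-sb$, this is

$$\frac{c_0^2}{1+\nu}-\ln s-\frac{1-s}{s}\,\frac{v_0+\nu}{1+\nu}\le\frac\tau\nu. \tag{B4}$$

Letting $s\to1$, multiplying by $\nu$, and letting $\nu\to\infty$ yields $c_0^2\le\tau$. For $v_0<1$, the choice $\nu=1$, $s=(1+v_0)/2$ yields Eq. (B1). ∎

### 2. Exclusion of small errors

Write $\sigma=\sqrt\tau<0.41$ and consider the closed set

$$\mathcal C=\{(c,v):\ 0\le v\le(1-2\sigma)\,c^2/\tau\}.$$

Suppose that $\mathcal C$ contains a limit point. By Lemma 1, $\theta=c_0^2/\tau$ lies in $[0,1]$. Thus $v_0<1$ and

$$\frac{1-v_0}2\ge\sigma+(1-\theta)\Big(\frac12-\sigma\Big).$$

The function $\psi$ is increasing and convex on $[0,1)$, with $\psi(\sigma)>\sigma^2/2+\sigma^3/3$ and $\psi'(\sigma)=\sigma/(1-\sigma)$. Its tangent at $\sigma$ gives

$$\psi\Big(\frac{1-v_0}2\Big)>\frac{\sigma^2}2+(1-\theta)\,\sigma\Big[\frac{\sigma^2}3+\frac{1/2-\sigma}{1-\sigma}\Big].$$

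The square bracket exceeds $\sigma/2$, because their difference decreases on $[0,0.41]$ and is larger than $0.003$ at $\sigma=0.41$. Therefore

$$\psi\Big(\frac{1-v_0}2\Big)>\frac\tau2+(1-\theta)\frac\tau2=\tau-\frac{c_0^2}2,$$

which contradicts Eq. (B1).

Every point of $\mathcal C$ consequently has a neighborhood whose probability tends to zero. For each $K$, finitely many such neighborhoods cover the compact set $\mathcal C\cap\{|c|\le K\}$. Equation (A3) gives $\Pr(|c|>K)\le(\tau+o(1))/K^2$. Since $K$ is arbitrary, $\Pr[(c,v)\in\mathcal C]\to0$.

Outside $\mathcal C$, we have $v>0$ and

$$\frac{E}{E_0}\ge\frac v{v+c^2}>\frac{1-2\sigma}{(1-\sigma)^2}=1-\frac{\tau}{(1-\sqrt\tau)^2}.$$

This proves Theorem 1. ∎

## APPENDIX C: PROOFS OF THEOREMS 2 AND 3

Here $n'=n+D$ and $\rho=\sqrt{n'}\ge1$. We use the metric $d$ on $\mathbb R^D$ defined by

$$d(z,z')^2=\sum_p\min\{1,(z_p-z_p')^2\}.$$

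### 1. Coupling

Theorem 2 is the case $\Pr(A)=1$ of the following lemma.

**Lemma 2.** *Let $A$ be an event determined by the record, with $\Pr(A)\ge e^{-\rho}$. The conditional law of $z$ given $A$ can be coupled to a standard normal vector $\Gamma$ such that $\langle d(z,\Gamma)^2\rangle\le64\rho$.*

*Proof.* Under $\mathcal L_0$, draw the record and an independent $x\sim\mathcal N(0,I/\rho)$. Under $\mathcal L_1$, draw the record conditioned on $A$, and set $x=\hat w+\zeta/\sqrt\rho$ with

$$\zeta\sim\mathcal N\big(0,\ I-(1-1/\rho)\,\hat w\hat w^T\big).$$

Under both laws, add independent standard normal variables $g_1',\dots,g_D'$, regarded as drawn after all $g_k$. The chain rule and the formula for the relative entropy of Gaussians give

$${\rm KL}(\mathcal L_1\|\mathcal L_0)=\ln\frac1{\Pr(A)}+\frac\rho2+\frac12\Big(\frac1\rho-1+\ln\rho\Big)\le2\rho. \tag{C1}$$

We now modify the sums $u_p$ so that each accumulates variance exactly one. Recursively, let $\tilde\gamma_k$ have the sign of $\gamma_k$ and

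$$\tilde\gamma_k^2=\min\Big\{\gamma_k^2,\ 1-\sum_{j<k:\,p_j=p_k}\tilde\gamma_j^2\Big\}.$$

Define

$$G_p=\sum_{k:\,p_k=p}\tilde\gamma_kg_k+\sqrt{\max\{0,1-q_p\}}\;g_p' .$$

We bound the distances from $\Gamma$ to $G$, from $G$ to $u$, and from $u$ to $z$.

*From $\Gamma$ to $G$.* Under $\mathcal L_0$ and given $x$, every coefficient in $G_p$ is known before its Gaussian factor is drawn. For each $p$, the squared coefficients sum to one. Successive conditioning gives $\langle\exp(i\,t\cdot G+|t|^2/2)\rangle_0=1$ for all $t\in\mathbb R^D$. Hence $G$ is standard normal under $\mathcal L_0$. By Eq. (C1) and facts (i) and (ii), we can extend $\mathcal L_1$ by a standard normal vector $\Gamma$ with

$$\langle|G-\Gamma|^2\rangle_1\le4\rho. \tag{C2}$$

*From $G$ to $u$.* The difference $\Delta_p=u_p-G_p$ is a sum of the same kind. Since $(\gamma_k-\tilde\gamma_k)^2\le\gamma_k^2-\tilde\gamma_k^2$, its squared coefficients sum to at most $|q_p-1|$. Repeated use of $\langle\cosh(t+\gamma g)\rangle=e^{\gamma^2/2}\cosh t$ yields

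$$\Big\langle\prod_pe^{-|q_p-1|/2}\cosh\Delta_p\Big\rangle_0\le1 .$$

Under $\mathcal L_1$, we have $q_p-1=2\,\hat w\cdot\zeta/\sqrt\rho+|\Pi_p\zeta|^2/\rho$. Given the record, $\hat w\cdot\zeta$ has variance $1/\rho$, and $|\Pi_p\zeta|^2$ has mean at most $n_p$. Thus

$$\sum_p\langle|q_p-1|\rangle_1\le\frac{2D+n'}{\rho}\le3\rho .$$

Fact (i) now gives $\sum_p\langle\ln\cosh\Delta_p\rangle_1\le2\rho+3\rho/2$. Since $\min\{1,t^2\}\le\ln\cosh t/\ln\cosh1$ and $\ln\cosh1>0.43$,

$$\langle d(u,G)^2\rangle_1\le9\rho. \tag{C3}$$

*From $u$ to $z$.* We have $u_p-z_p=a_p\cdot\zeta/\sqrt\rho$. Without conditioning, $\langle\exp(\sum_kg_k^2/4)\rangle=2^{n'/2}$. Conditioning on $A$ increases this mean by at most the factor $e^\rho$. By Jensen's inequality, $\langle\sum_kg_k^2\rangle_1\le2n'\ln2+4\rho$. With Eq. (A1), we obtain

$$\langle|u-z|^2\rangle_1\le2\rho\ln2+4\le9\rho. \tag{C4}$$

The triangle and Minkowski inequalities combine Eqs. (C2)–(C4) into

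$$\langle d(z,\Gamma)^2\rangle_1\le(2+3+3)^2\rho=64\rho .$$ ∎

### 2. Squared error

Note that $\rho=D\sqrt{\tau'}$. Let $\epsilon=22\,\tau'^{\,1/4}$, and let $A$ be the event $|z|^2<(1-\epsilon)D$. We claim that $\Pr(A)<e^{-\rho}$.

Otherwise, Lemma 2 applies to $A$. For real $t$ and $t'$, both $t^2-t'^2\le2|t||t-t'|$ and $t^2-t'^2\le t^2$ hold. Therefore

$$t^2-t'^2\le\max\{2|t|,t^2\}\,\min\{1,|t-t'|\}.$$

Since $\langle4\Gamma_p^2+\Gamma_p^4\rangle=7$, the Cauchy–Schwarz inequality gives, under the coupling,

$$\epsilon D\le\langle|\Gamma|^2-|z|^2\rangle\le\sqrt{7D}\,\sqrt{64\rho}=\sqrt{448}\;D\,\tau'^{\,1/4}<\epsilon D .$$

This contradiction proves the claim.

The fraction in Eq. (3) is always at most one. For $\epsilon\le1/2$, Eq. (A3) thus shows that the mean of the right-hand side of Eq. (3) is at least

$$1-\frac{\tau'}{1-\epsilon}-e^{-\rho}\ \ge\ 1-\tau'-44\,\tau'^{\,5/4}-e^{-\sqrt D}.$$

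Because $\tau'\ge1/D$, the last term is at most a universal multiple of $\tau'^{\,5/4}$. For $\epsilon>1/2$, the bound in Eq. (5) is negative once $C\ge44^5$. This proves Eq. (5).

### 3. Classification

Take the coupling of Theorem 2 and $0<\delta\le1$. If $y_p\,r_p\cdot w>0$, then $y_pz_p>0$, so that $y_p\Gamma_p>-\delta$ or $|z_p-\Gamma_p|\ge\delta$. The expected fraction of such patterns is therefore at most

$$\frac12+\frac{\delta}{\sqrt{2\pi}}+\frac{64\sqrt{\tau'}}{\delta^2}.$$

If $7\tau'^{\,1/6}\le1$, the choice $\delta=7\tau'^{\,1/6}$ bounds this by $\frac12+5\tau'^{\,1/6}$. Otherwise, the claimed bound exceeds one. This completes the proof of Theorem 3. ∎

## References

[1] P. Züge, C. Klos, and R.-M. Memmesheimer, *Weight versus node perturbation learning in temporally extended tasks: Weight perturbation often performs similarly or better*, Phys. Rev. X **13**, 021006 (2023).

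[2] G. Cauwenberghs, *A fast stochastic error-descent algorithm for supervised learning and optimization*, Adv. Neural Inf. Process. Syst. **5** (1993).

[3] I. R. Fiete and H. S. Seung, *Gradient learning in spiking neural networks by dynamic perturbation of conductances*, Phys. Rev. Lett. **97**, 048104 (2006).

[4] J. Werfel, X. Xie, and H. S. Seung, *Learning curves for stochastic gradient descent in linear feedforward networks*, Neural Comput. **17**, 2699 (2005).

[5] K. Guillaume and J. Chhor, *Critical batch size and the single-sample rule for zeroth-order SGD under interpolation*, arXiv:2612.24408.

[6] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono, *Optimal rates for zero-order convex optimization: The power of two function evaluations*, IEEE Trans. Inf. Theory **61**, 2788 (2015).

[7] H. Zhang, C. Zhang, Z. Qi, and Z. Lin, *Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization*, arXiv:2607.16558.

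[8] M. O. Rabin, *Solving linear equations by means of scalar products*, in *Complexity of Computer Computations* (Plenum, New York, 1972), pp. 11–20.

[9] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842.

[10] T. Salimans, J. Ho, X. Chen, S. Sidor, and I. Sutskever, *Evolution strategies as a scalable alternative to reinforcement learning*, arXiv:1703.03864.

[11] J.-Y. Audibert and O. Catoni, *Robust linear least squares regression*, Ann. Stat. **39**, 2766 (2011).

[12] R. I. Oliveira, *The lower tail of random quadratic forms with applications to ordinary least squares*, Probab. Theory Relat. Fields **166**, 1175 (2016).

[13] H. Robbins, *Statistical methods related to the law of the iterated logarithm*, Ann. Math. Stat. **41**, 1397 (1970).

[14] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, arXiv:1911.02212.

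[15] M. Talagrand, *Transportation cost for Gaussian and other product measures*, Geom. Funct. Anal. **6**, 587 (1996).

[16] P. Diaconis, M. L. Eaton, and S. L. Lauritzen, *Finite de Finetti theorems in linear models and multivariate analysis*, Scand. J. Stat. **19**, 289 (1992).
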